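# Asymptotically Optimal Virtual Clustering under Unpredictable Multiprocessor Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical scheduling a component runs on processors that are granted and withdrawn without notice, and it is analyzed through an interface that summarizes this supply. On one processor neither the uncertainty nor the summary costs anything: EDF is optimal, and the supply bound function gives an exact test. In this paper we determine both worst-case costs on $m$ identical processors as $m\to\infty$, for constrained deadline sporadic tasks with free preemption and migration. We present a virtual clustering algorithm that knows nothing about the supply. It meets all deadlines at speed $(1+o(1))\ln m/\ln\ln m$ whenever a clairvoyant scheduler can meet them, on the same supply, for every legal release pattern. A polynomial time test that queries the parallel supply function has the same factor. We show that this factor, including its leading constant, is optimal for online scheduling on general resource models. It is also optimal for every analysis that sees only the parallel supply function, even one for a clairvoyant scheduler. Interfaces with a fixed number $r$ of supply curves cost a factor $\Theta(m^{1/(2r)})$. For resource models that are themselves defined by a parallel supply function, we prove a weaker, but still unbounded, online lower bound.

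## 1 Introduction

Hierarchical scheduling lets independently developed components share a platform. Each component schedules its own tasks on the processor time that it receives. For uniprocessors the theory is exact. A sporadic task set is feasible on a resource model if and only if its demand bound function never exceeds the supply bound function of the model. EDF then meets all deadlines without knowing when the processor will be available [Mok et al. 2001; Shin and Lee 2003].

Easwaran, Shin and Lee [2009] carried this approach to multiprocessors. They group tasks into *virtual clusters*, schedule each cluster with global EDF (gEDF), and describe its supply by a multiprocessor periodic resource (MPR) model. Their test is only sufficient, as are the tests for the richer interfaces proposed since. Two questions therefore arise. How much is lost because the scheduler cannot foresee its supply? How much is lost because the analysis sees only an interface?

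**Motivating example.** Let $m=q^2$, and consider a supply with period 8. It offers one processor during $[2,3)$, $m$ processors during $[3,3+1/q)$, and nothing in the rest of the period. In the notation (period, execution time, deadline), take one long task $(8,1,8)$ and $m$ short tasks $(8,1/q,8)$. Every release pattern can be scheduled, by giving the first part of the supply to the long task and the second part to the short tasks.

Now release the short tasks at time 0 and the long task at time 2. At any speed $s<q$, gEDF spends all of $[2,3)$ on short jobs. The long job receives at most $s/q<1$ units and misses its deadline. So gEDF, which needs speed less than 2 on dedicated processors, needs speed $\sqrt m$ here.

Suppose instead that the long task and the short tasks form two virtual clusters, each entitled to half of whatever is available. At speed 2 each cluster can imitate the feasible schedule. We show that this remedy works in general, and that it is asymptotically the best possible.

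**Component interfaces.** The supply bound function of an MPR model is a single curve, measured at a single level of concurrency. The *parallel supply function* (PSF) of Bini et al. [2009] records one such curve for every level $1,\dots,m$. We measure an interface by the extra speed needed to make a task set feasible on every supply that the interface cannot tell from the real one.

**Contributions.** Our results concern constrained deadline sporadic tasks on $m$ identical processors, with no cost for preemption or migration. The benchmark is a clairvoyant scheduler that must handle every legal release pattern.

First, we give an algorithm called *Virtual Clustering by Width* (VC-W). It forms $(1+o(1))\ln m/\ln\ln m$ clusters from the task parameters alone, divides the available processors equally among them, and runs gEDF in each. On every supply its speedup factor is at most $(1+o(1))\ln m/\ln\ln m$. A test that runs in polynomial time, given access to the PSF, has the same factor (Section 5).

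Second, we prove two matching lower bounds, both with implicit deadline tasks. No online scheduler has an asymptotically smaller factor over general resource models, even if it knows the model (Section 6.1). No analysis that sees only the PSF has one either, even for a clairvoyant scheduler (Section 6.2).

Third, for every fixed $r$, we show that interfaces with $r$ curves cost a factor $\Theta(m^{1/(2r)})$. The upper bound uses $r$ virtual clusters.

Fourth, we consider a benchmark that must itself handle every supply the interface allows. For MPR interfaces gEDF then needs only speed 2 (Section 5.2). For PSF interfaces online scheduling can still need speed $\Omega(\sqrt{\log m/\log\log m})$ (Section 6.3). We do not determine the exact order in this last setting.

## 2 Task and resource models

### 2.1 Task and platform models

**Task model.** A task $\tau_i=(T_i,C_i,D_i)$, with $0<C_i\le D_i\le T_i$, releases jobs at least $T_i$ apart. A job released at time $r$ needs $C_i$ units of sequential execution in its *window* $[r,r+D_i)$. The *density* of $\tau_i$ is $\delta_i=C_i/D_i$. We index a task set $\mathcal T$ so that $D_1\le\dots\le D_n$.

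The largest total requirement of jobs of $\tau_i$ whose windows fit in an interval of length $t$ is
$$\mathrm{dbf}_i(t)=\left\lfloor \frac{t+T_i-D_i}{T_i}\right\rfloor C_i$$
[Baruah et al. 1990]. For a set $X$ of tasks we write $\mathrm{dbf}_X$ for the sum of these functions.

**Platform and schedules.** A *supply* is a right-continuous step function $p:[0,\infty)\to\{0,\dots,m\}$ with finitely many steps in each bounded interval. It gives the number of processors available to the component. A schedule at *speed* $s$ executes each job at a rate in $[0,s]$, with total rate at most $s\,p(t)$ at time $t$. Intermediate rates stand for time sharing, which we discuss in Section 5.1.

A scheduler is *online* if its rates at time $t$ depend only on the releases and the supply up to time $t$.

### 2.2 Resource models and interfaces

A *resource model* $\mathcal R$ is any nonempty set of supplies. For example, the MPR model $\langle\Pi,\Theta,m\rangle$ consists of the supplies that provide $\Theta$ units in each interval $[i\Pi,(i+1)\Pi)$.

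We call $\mathcal T$ *feasible on* $\mathcal R$ if, for every $p\in\mathcal R$ and every legal release pattern, some schedule at speed 1 meets all deadlines. That schedule may depend on the whole future.

**Definition 1 (Supply curves).** For real $k>0$, the *supply curve* of $\mathcal R$ at concurrency $k$ is
$$Y_k(t)=\inf\Big\{\int_I\min\{k,p(u)\}\,du\;:\;p\in\mathcal R,\ I\text{ an interval of length }t\Big\}.$$
A supply $p$ *conforms to* $Y_k$ if $\int_I\min\{k,p\}\ge Y_k(|I|)$ for every interval $I$.

The curves $Y_1,\dots,Y_m$ form the PSF, and $Y_k=Y_m$ for $k\ge m$. Clearly $Y_k(t)$ is nondecreasing in $k$ and in $t$. Moreover,
$$Y_k(t)\ge \frac{k}{k'}\,Y_{k'}(t)\quad(k\le k'),\qquad\qquad Y_k(t)\ge\lfloor t/t'\rfloor\,Y_k(t'). \tag{1}$$
The first inequality holds for the integrands. The second follows by cutting an interval into pieces.

**Definition 2 (Costs of uncertainty and abstraction).** Consider all pairs $(\mathcal T,\mathcal R)$ on $m$ processors such that $\mathcal T$ is feasible on $\mathcal R$.

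- $S(m)$ is the infimum of the speeds $s$ such that every pair has an online scheduler that meets all deadlines on $\mathcal R$ at speed $s$. The scheduler may know $\mathcal T$ and $\mathcal R$.
- $A_r(m)$ is the infimum of the speeds $s$ such that, for every pair, one can select at most $r$ of the curves $Y_1,\dots,Y_m$ so that $\mathcal T$ is feasible at speed $s$ on every supply conforming to them.

Thus $A_m(m)$ is the cost of replacing a resource model by its entire PSF. The uniprocessor theory says that $S(1)=A_1(1)=1$.

## 3 Related work

**Multiprocessor scheduling.** On dedicated processors gEDF has speedup factor $2-1/m$ [Phillips et al. 2002], and a polynomial time test comes arbitrarily close to this factor [Bonifaci et al. 2012]. No online scheduler is optimal for constrained deadline sporadic tasks [Fisher et al. 2010]. Albers and Schmidt [2001] studied unannounced changes in machine availability, with makespan as the objective.

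We borrow several ideas from this literature. Lemma 4 and Theorem 2 use the busy interval arguments of Phillips et al. [2002], Baker [2003] and Bonifaci et al. [2012], with time measured by supply. Giving separate resources to separate classes of jobs is a standard device in online machine minimization; see Im et al. [2017]. Our test samples the demand bound function in the spirit of Chakraborty et al. [2002]. The $\sqrt m$ behavior of plain gEDF serves only as a baseline, and we claim no novelty for it.

**Hierarchical scheduling.** Virtual clusters and MPR models are due to Easwaran et al. [2009]. Bini et al. [2009] introduced the PSF and gave sufficient tests for it. The bounded-delay multipartition [Lipari and Bini 2010] and the generalized MPR [Burmyakov et al. 2014] are compact interfaces analyzed through their PSF. Our lower bound on $A_m(m)$ applies to every analysis of this kind.

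Leontyev and Anderson [2008] proposed supplies of minimum parallelism, and Yang and Anderson [2016] studied when these dominate other supplies of equal bandwidth. That work concerns which supply the platform should offer. We ask what a component can do with the supply it gets. We know of no earlier speedup bound below a power of $m$ for arbitrary supplies, and no earlier proof that the PSF loses an unbounded factor.

## 4 Component schedulability condition

In this section we divide the tasks into clusters so that one supply curve almost characterizes each cluster. We then derive a schedulability condition for gEDF in terms of that curve.

Fix integers $L\ge1$ and $\sigma\ge2$ with $\sigma^L\ge m$. Fix $\eta\le1/200$ with $1/\eta$ a positive integer, and let $K=\eta^{-5}$.

### 4.1 Task-cluster mapping

For $f=0,1,2,\dots$, *family* $f$ consists of the tasks with $2^{-f-1}<\delta_i\le2^{-f}$. For $t\ge D_i$ define
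$$a_i(t)=\frac{1}{\min\{\lceil T_i/D_i\rceil,\ \lfloor t/D_i\rfloor\}} .$$
Roughly, this is the fraction of an interval of length $t$ that windows of $\tau_i$ can cover. It is nonincreasing in $t$, it equals 1 when $t<2D_i$, and it satisfies $D_i/T_i\le2a_i(t)$.

**Definition 3 (Width).** The *width* of $\tau_j$ is $\omega_j=\sum_i a_i(D_j)$, where the sum is over all $i\le j$ such that $\tau_i$ is in the family of $\tau_j$. For $c<L$, cluster $\mathcal C_c$ consists of the tasks with $\sigma^{c-1}\le\omega_j<\sigma^c$. Cluster $\mathcal C_L$ consists of the tasks with $\omega_j\ge\sigma^{L-1}$.

Since $\omega_j\ge a_j(D_j)=1$, every task belongs to exactly one cluster.

### 4.2 Cluster demand

Throughout this subsection $\mathcal T$ is feasible on $\mathcal R$. We obtain lower bounds on the supply curves by averaging over release patterns.

**Lemma 1.** Let $0\le b_i\le a_i(t)$ for the tasks with $D_i\le t$, and let $k=\sum_i b_i>0$. Then $Y_k(t)\ge\frac t2\sum_i b_i\delta_i$.

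*Proof.* Fix $p\in\mathcal R$ and an interval $I$ of length $t$. For each task place $\lfloor t/D_i\rfloor$ consecutive slots of length $D_i$ in $I$.

With probability $b_i/a_i(t)$, let $\tau_i$ choose a uniformly random residue modulo the integer $1/a_i(t)$ and release a job at the start of each slot with that residue. Otherwise it releases nothing. The pattern is legal, because either the chosen slots start at least $T_i$ apart or there is only one of them.

Each slot is used with probability $b_i$. The expected total requirement is therefore
$$\sum_i b_i\lfloor t/D_i\rfloor C_i\ \ge\ \frac t2\sum_i b_i\delta_i .$$
Let $N(u)$ be the number of windows that contain $u$, so that $\mathbb E N(u)\le k$. By feasibility, the total requirement is at most $\int_I\min\{N(u),p(u)\}\,du$. By concavity, the expectation of this integral is at most $\int_I\min\{k,p\}$. ∎

The first consequence is that a wide task is guaranteed a supply much larger than its own requirement.

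**Lemma 2.** If $\tau_j\in\mathcal C_c$, then $Y_{\sigma^{c-1}}(D_j)\ge\sigma^{c-1}C_j/4$.

*Proof.* Apply Lemma 1 with $t=D_j$. Take $b_i=a_i(D_j)\sigma^{c-1}/\omega_j$ for the tasks counted in $\omega_j$, and $b_i=0$ for the others. Each counted task has $\delta_i>\delta_j/2$. ∎

The next lemma is the main step. A cluster may contain arbitrarily many tasks, all pending at once. Nevertheless it has almost no need for concurrency beyond $K\sigma^c$.

**Lemma 3.** For every cluster $\mathcal C_c$ and every $t$,
$$Y_{K\sigma^c}(t)\ \ge\ (1-2\eta)\,\mathrm{dbf}_{\mathcal C_c}(t).$$

*Proof.* For $c=L$ we have $K\sigma^c\ge m$, so the curve counts the whole supply and the claim follows from feasibility.

Let $c<L$, $k=\sigma^c$ and $W=\mathrm{dbf}_{\mathcal C_c}(t)$. We consider only tasks of $\mathcal C_c$ with $D_i\le t$. Fix $p\in\mathcal R$ and an interval $I$ of length $t$, and let $Z=\int_I\min\{Kk,p\}$. We may assume that $Z<W$. Then the set $H=\{u\in I:p(u)>Kk\}$ satisfies
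$$|H|\le W/(Kk). \tag{2}$$
At most $Z$ units can be executed in $I\setminus H$. We will find a release pattern in $I$ that requires at least $(1-\eta)W$ units, of which at most $\eta W$ can be executed in $H$.

*Size of a family.* Fix a family $f$, and put $x=2^{-f}t$ and $M(x)=\min\{k,\,8W/x\}$. For $\ell\ge0$, let $N_\ell$ be the number of considered tasks of this family with $2^{-\ell-1}t<D_i\le2^{-\ell}t$. Let $A$ be the sum of $a_i(t)$ over all considered tasks of this family. We claim that
$$A\le M(x)\qquad\text{and}\qquad N_\ell\le M(x). \tag{3}$$

If $\tau_j$ is the last task counted in $A$, then $A\le\omega_j<k$. Lemma 1 gives $Ax/4\le Y_A(t)\le Z<W$. This proves the first inequality.

If $\tau_j$ is the last task counted in $N_\ell$, then $a_i(D_j)=1$ for all tasks counted in $N_\ell$. Hence $N_\ell\le\omega_j<k$, and Lemma 1 gives $Y_{N_\ell}(D_j)\ge N_\ell2^{-f}D_j/4$. By (1),
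$$N_\ell\,x/8\le Y_{N_\ell}(t)\le Z<W .$$
This proves the second inequality.

*The release pattern.* Call $\tau_i$ *frequent* if $T_i\le\eta t$. Release each frequent task periodically with a uniformly random phase, and keep the jobs whose windows lie in $I$. The value $\mathrm{dbf}_i(t)$ counts at least $1/\eta$ jobs, and we lose at most one. Release every other task so that it attains $\mathrm{dbf}_i(t)$ in $I$. The total requirement is always at least $(1-\eta)W$.

*Execution in $H$.* Let $h_i$ be the measure of the part of $H$ covered by windows of $\tau_i$. No schedule executes more than $e_i=\min\{\mathrm{dbf}_i(t),h_i\}$ units of $\tau_i$ in $H$. We bound each minimum by a geometric mean.

A frequent task of family $f$ has $\mathrm{dbf}_i(t)\le2tC_i/T_i\le4a_i(t)x$ and $\mathbb E h_i\le|H|D_i/T_i\le2a_i(t)|H|$. Hence
$$\mathbb E e_i\le a_i(t)\sqrt{8x|H|}.$$
Any other task has at most $2/\eta$ jobs. If it is counted in $N_\ell$, then $C_i\le2^{-\ell}x$, and so
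$$e_i\le\sqrt{2^{1-\ell}x|H|/\eta}.$$
By (3), the expected sum of the $e_i$ over family $f$ is at most
$$M(x)\sqrt{x|H|}\,\Big(\sqrt8+\sqrt{2/\eta}\,\sum_{\ell\ge0}2^{-\ell/2}\Big)\ \le\ 6M(x)\sqrt{x|H|/\eta}.$$

The quantity $M(x)\sqrt x$ is at most $\sqrt{8kW}$. On either side of $x=8W/k$ it falls by a factor $\sqrt2$ from one family to the next. Its sum over all families is thus less than $20\sqrt{kW}$. Using (2),
$$\mathbb E\sum_i e_i\ \le\ 120\sqrt{kW|H|/\eta}\ \le\ \frac{120\,W}{\sqrt{\eta K}}\ =\ 120\eta^2W\ \le\ \eta W .$$
So some choice of phases has $\sum_i e_i\le\eta W$. That pattern is feasible on $p$, and therefore $(1-\eta)W\le Z+\eta W$. ∎

### 4.3 Schedulability condition

Suppose a cluster receives $p(t)/L$ processors of speed $s$ at each time $t$. Under gEDF its pending jobs are taken in deadline order, with ties broken in a fixed way. Each job gets a whole processor, or whatever fraction remains.

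**Lemma 4.** Let $p$ conform to $Y_k$, and let $X$ be a set of tasks such that
$$\mathrm{dbf}_X(t)\le(1-\eta)^2\,\frac sL\,Y_k(t)\quad\text{for all }t, \tag{4}$$
$$k\,C_i\le\eta^2s\,Y_k(D_i)\quad\text{for all }\tau_i\in X. \tag{5}$$
Then gEDF meets all deadlines of $X$ on $p/L$ processors of speed $s$.

*Proof.* Define the measure $\mu(E)=\int_E\min\{k,p\}$. Suppose the first deadline miss is that of a job $J$ at time $b$. Discard all jobs with lower priority than $J$.

Let $F$ be the set of times at which the remaining jobs do not use all $p/L$ processors. At those times every pending job runs at rate $s$. So if a job of $\tau_i$ is released at $r$ and is pending throughout $[r,a)$, then (5) gives
$$\mu(F\cap[r,a))\le kC_i/s\le\eta^2\mu[r,b). \tag{6}$$
Here we used that its window lies in $[r,b)$.

Let $a$ be the earliest release time such that $\mu(F\cap[a,b))\le\eta\,\mu[a,b)$. It exists, since by (6) the release time of $J$ qualifies.

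Consider a job released at $r<a$ and still pending at $a$. The choice of $a$ gives $\mu(F\cap[r,a))>\eta\,\mu[r,a)$. With (6) this yields $\mu[r,a)<\eta\,\mu[r,b)$, that is, $\mu[r,b)<\mu[a,b)/(1-\eta)$.

Hence $J$ and all jobs executed in $[a,b)$ have their windows in an interval $[r_0,b)$ of $\mu$-measure at most $\mu[a,b)/(1-\eta)$. By (4), their total requirement is at most $(1-\eta)(s/L)\,\mu[a,b)$. But gEDF executes at least this much in $[a,b)\setminus F$. So $J$ is complete at $b$, a contradiction. ∎

## 5 Virtual cluster-based scheduling algorithms

### 5.1 VC-W scheduling algorithm

VC-W forms the clusters $\mathcal C_1,\dots,\mathcal C_L$ of Definition 3. At each time $t$ it gives every cluster $p(t)/L$ processors, and each cluster runs gEDF. The algorithm uses no information about the resource model.

Its schedulability test has one more integer parameter $\theta$, with $1\le\theta\le K\sigma$. Let
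$$k_c=\theta\sigma^{c-1},\qquad \lambda=\frac{K\sigma}{(1-2\eta)\,\theta},\qquad t^*=\frac{\max_iT_i}{\eta}.$$
The first *check point* of a nonempty cluster is its smallest relative deadline. Each further check point is the first $t$ at which $\mathrm{dbf}_{\mathcal C_c}(t)$ exceeds $1+\eta$ times its value at the previous one. The test accepts if, for every cluster $\mathcal C_c$,

- **(A)** $k_cC_j\le4\theta\,Y_{k_c}(D_j)$ for every $\tau_j\in\mathcal C_c$, and
- **(B)** $\mathrm{dbf}_{\mathcal C_c}(t)\le\lambda\,Y_{k_c}(t)$ at every check point $t\le t^*/\eta$.

**Theorem 1.** Let $\mathcal T$ be a constrained deadline sporadic task set, and let $\mathcal R$ be a resource model on $m$ processors. If $\mathcal T$ is feasible on $\mathcal R$, then the test accepts. If the test accepts, then VC-W meets all deadlines at speed
$$s=\max\Big\{(1+9\eta)\,\frac{LK\sigma}{\theta},\ \frac{4\theta}{\eta^2}\Big\}$$
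on every supply that conforms to $Y_{k_1},\dots,Y_{k_L}$.

*Proof.* Suppose $\mathcal T$ is feasible. Condition (A) follows from Lemma 2, because $Y_{k_c}\ge Y_{\sigma^{c-1}}$. Condition (B) follows from Lemma 3 and the first inequality in (1).

Now suppose the test accepts. Fix a cluster, and write $\mathrm{dbf}$, $Y$ and $U$ for its demand bound function, its curve $Y_{k_c}$ and its utilization $\sum C_i/T_i$. Condition (A) gives (5). Condition (B) gives $\mathrm{dbf}(t)\le(1+\eta)\lambda Y(t)$ for all $t\le t^*/\eta$.

For $t>t^*/\eta$ we have
$$\mathrm{dbf}(t)\le(1+\eta)Ut,\qquad \mathrm{dbf}(t^*)\ge(1-\eta)Ut^*,\qquad Y(t)\ge(1-\eta)\frac{t}{t^*}\,Y(t^*),$$
the last by (1). Consequently $\mathrm{dbf}(t)\le(1+\eta)^2(1-\eta)^{-2}\lambda Y(t)$ for every $t$.

This implies (4), since $(1+\eta)^2\le(1+9\eta)(1-2\eta)(1-\eta)^4$ for $\eta\le1/200$. Lemma 4 now applies to each cluster. ∎

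**Corollary 1.** For constrained deadline sporadic tasks on any resource model, VC-W and its test achieve

1. speed $(1+o(1))\ln m/\ln\ln m$ as $m\to\infty$, and
2. speed $O(r\,m^{1/(2r)})$ with $r$ clusters and at most $r$ curves, for every $r\ge1$.

*Proof.* For the first claim, with $m$ large, take
$$1/\eta=\lceil\ln\ln m\rceil,\qquad \sigma=\lfloor\eta^9\ln m\rfloor,\qquad \theta=K\sigma,\qquad L=\lceil\log_\sigma m\rceil .$$
Then $L=(1+o(1))\ln m/\ln\ln m$, and $4\theta/\eta^2\le4\eta^2\ln m=o(L)$.

For the second claim take $\eta=1/200$, $L=r$, $\sigma=\max\{2,\lceil m^{1/r}\rceil\}$ and $\theta=\lceil\sqrt\sigma\rceil$. ∎

The model $\mathcal R$ may consist of a single supply. The guarantee therefore holds against a clairvoyant scheduler on the supply that actually occurs.

**Algorithm complexity.** The widths can be computed with $O(n^2)$ arithmetic operations. For integer task parameters each cluster has $O(\eta^{-1}\log(n\max_iT_i/\eta))$ check points, and each can be found by binary search. With the parameters of Corollary 1 the test thus runs in polynomial time, given a polynomial time procedure for evaluating the curves.

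**Discussion.** Fractional rates can be realized with finitely many preemptions in each bounded interval. The rates of VC-W depend only on $p(t)$ and on the ordered list of pending tasks, so there are finitely many configurations. For each one, the wrap-around rule of McNaughton [1959] gives a cyclic table of length $h$ with the required rates.

Simulate VC-W, and whenever it enters a configuration, resume the corresponding table where it was left. Over any interval, the execution time of a task differs from its simulated value by at most $h$ per configuration. Any speed greater than $s$ therefore suffices when $h$ is small enough.

### 5.2 gEDF on MPR models

The motivating example does not apply when the benchmark must handle every supply of an MPR model. Such a model always allows the budget to arrive at full concurrency.

**Theorem 2.** If a constrained deadline sporadic task set is feasible on the MPR model $\langle\Pi,\Theta,m\rangle$, then gEDF meets all its deadlines on that model at speed 2.

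*Proof.* Fix a supply $p$ of the model and a release pattern, and let $\nu(I)=\frac1m\int_Ip$. Cut time at all releases, deadlines and multiples of $\Pi$. In each piece, deliver the same total supply using either $m$ processors or none. The result belongs to the model, so it admits a feasible *reference* schedule. In an interval $I$ between cut points, the reference executes at most $\nu(I)$ units of any one job, and at most $m\nu(I)$ units in total.

Suppose gEDF on $p$ first misses a deadline at time $b$, and discard the jobs of lower priority than the late job. Let $F$ be the set of times at which an available processor is idle. Let $a$ be the earliest release time with $2|F\cap[a,b)|\le\nu[a,b)$. The release time of the late job qualifies.

A job released at $r<a$ and pending at $a$ has received at least $2|F\cap[r,a)|>\nu[r,a)$ units. It is therefore ahead of the reference. So gEDF has at most $m\nu[a,b)$ units to execute in $[a,b)$. It executes at least
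$$2\big(m\nu[a,b)-m|F\cap[a,b)|\big)\ge m\nu[a,b)$$
units there, and hence completes every job. This is a contradiction. ∎

## 6 Limits of schedulers and interfaces

In this section we show that Corollary 1 is tight. Given integers $q,G\ge2$ with $q^{G-1}\le m$, let $n_c=q^{c-1}$ for $c=1,\dots,G$.

*Group* $c$ consists of $n_c$ identical tasks with execution time $1/n_c$. One job from each of them makes one unit of work. A *burst of level* $c$ offers $n_c$ processors for $1/n_c$ time units, which is one unit of supply. At speed $s$, group $c$ can execute at most $sq^{-i}$ units during a burst of level $c+i$.

### 6.1 Online scheduling

Assume $q\ge G$, and give group $c$ the period and deadline $d_c=2G+2-c$. For each $c$ define a *block* $B_c$ of supply. It starts with a *drought* $[0,d_c)$, which contains only

- one processor during $[0,1)$, and
- one burst of each level $c+1,\dots,G$, placed one after another inside $[G,G+1)$.

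After the drought the block offers $G$ processors for $d_1$ time units. Let $\mathcal R^*$ be the set of all infinite concatenations of blocks.

**Lemma 5.** The $G$ groups are feasible on $\mathcal R^*$.

*Proof.* Outside the droughts give each group one processor. In the drought of $B_c$, give the initial processor to group $c$, and the burst of level $c'>c$ to group $c'$. The tasks of a group share its allocation equally. It suffices to show that group $c'$ receives one unit in every interval of length $d_{c'}$.

Such an interval meets at most one drought, say $[0,d_c)$ in local time. If $c'\le c$, then group $c'$ is without a processor for at most $d_{c'}-1$ time units.

If $c'>c$, let $x$ be the start of the interval. When $x\le-1$, the interval contains $[-1,0)$. When $-1<x\le G$, it contains $[G,G+1)$. When $x>G$, it contains $[d_c,d_c+1)$. In each case the group receives one unit. ∎

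**Theorem 3.** Every online scheduler for these implicit deadline tasks on $\mathcal R^*$ needs speed at least
$$s_0=\Big(\frac1G+\frac1{q-1}\Big)^{-1}.$$

*Proof.* Release all tasks at time 0. All blocks agree on $[0,1)$, where a scheduler of speed $s$ executes at most $s$ units. So some group $c$ receives at most $s/G$ of them.

Let the first block be $B_c$. Before its deadline, group $c$ receives at most $s\sum_{i\ge1}q^{-i}=s/(q-1)$ further units. Hence $s/G+s/(q-1)\ge1$. ∎

### 6.2 Interface abstraction

In $\mathcal R^*$ each drought starves a single group. The PSF cannot record this fact, and it admits a supply that starves all groups together.

**Theorem 4.** Some supply conforms to every supply curve of $\mathcal R^*$, and yet even a clairvoyant scheduler needs speed at least $s_0$ on it for the same tasks.

*Proof.* Modify $B_1$ by moving the burst of level $c$ so that it starts at $d_c$, for $c=2,\dots,G$. Let $p'$ be this block followed by any member of $\mathcal R^*$.

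Release all tasks at time 0. The burst of level $c$ can be used only by groups $1,\dots,c-1$, which together have fewer than $n_c/(q-1)$ tasks. At speed $s$, at most $s\big(1+(G-1)/(q-1)\big)$ of the $G$ required units can thus be executed in time. Hence $s\ge s_0$.

To prove conformance, take an interval $[x,y)$. We compare it with an equally long interval of a supply in $\mathcal R^*$ that has the same continuation after its first block.

If $x>G$, use first block $B_G$ and shift the interval left by $G-1=d_1-d_G$. The block $B_G$ is empty on $[1,d_G)$, so $p'$ is pointwise at least as large.

If $x\le G$, use the same interval $[x,y)$. There are three cases.

- If $y\le d_G$, use $B_G$, which agrees with $p'$ up to time $y$.
- If $d_c<y\le d_c+1/n_c$ for some $c\ge2$, use $B_c$. Both intervals contain the same part of $[0,1)$ and the bursts of levels above $c$. On $[d_c,y)$ the supply $p'$ has $n_c\ge G$ processors, while $B_c$ has $G$.
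- Otherwise, let $c+1$ be the level of the last moved burst that has ended by time $y$, and use $B_c$. The two intervals differ only in the positions of the bursts of levels above $c$.

In every case the integral of $\min\{k,p'\}$ is at least that of the comparison supply, for all $k$. ∎

We next consider interfaces with few curves. The case $r=1$ covers any analysis based on one supply bound function and a concurrency limit.

**Theorem 5.** If $q=\lfloor m^{1/(2r)}\rfloor\ge2$, then $A_r(m)\ge(q-1)/8$, even for implicit deadline tasks and a single periodic supply.

*Proof.* For $c=0,\dots,r$, let *pulse* $c$ offer $q^{2c}$ processors for $q^{-c}$ time units. Let $p$ have period 16, with these pulses placed consecutively at the start of each period. For each $c$ take $q^{2c}$ tasks $(16,q^{-c},16)$. They are feasible on $p$, each using one processor of pulse $c$.

Pulse $c$ contributes $P_c(k)=\min\{k,q^{2c}\}q^{-c}$ at concurrency $k$. Consider the ranges $[q^{2c-1},q^{2c+1})$ for $c<r$, and $[q^{2r-1},\infty)$ for $c=r$. Whichever $r$ concurrencies are selected, some range $c$ contains none of them.

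A selected $k$ below this range has $P_c(k)\le P_{c-1}(k)$. A selected $k$ above it has $P_c(k)\le P_{c+1}(k)$.

Let $p'$ have period 8, with two copies of every pulse except pulse $c$ in each period. At each selected $k$, one period of $p'$ supplies at least as much as one period of $p$. The curves of $p$ vanish for $t<8$, and $\lfloor t/8\rfloor\ge\lceil t/16\rceil$ for $t\ge8$. Hence $p'$ conforms to the selected curves.

When released at time 0, the tasks of pulse $c$ require $q^c$ units in $[0,16)$. At speed $s$ on $p'$ they receive at most
$$4s\sum_{c'\ne c}q^{\,c-|c-c'|}\ \le\ \frac{8s\,q^c}{q-1}.$$
Therefore $s\ge(q-1)/8$. ∎

We can now state the main result of the paper.

**Corollary 2.** For constrained deadline sporadic tasks, as $m\to\infty$,
$$S(m)=(1+o(1))\frac{\ln m}{\ln\ln m}\qquad\text{and}\qquad A_m(m)=(1+o(1))\frac{\ln m}{\ln\ln m}.$$
For every fixed $r$, $A_r(m)=\Theta(m^{1/(2r)})$. The same holds for implicit deadline tasks.

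*Proof.* The upper bounds follow from Corollary 1. For the lower bounds take $q=\lceil\ln m\rceil$ and $G=1+\lfloor\log_qm\rfloor$ in Theorems 3 and 4. Then $G=(1+o(1))\ln m/\ln\ln m$ and $G/q\to0$, so $s_0=(1-o(1))G$. Theorem 5 gives the remaining lower bound. ∎

### 6.3 Resource models defined by supply curves

Call a resource model *closed* if it contains every supply that conforms to all its curves. Feasibility on a closed model is a stronger assumption, and Theorem 3 does not use such a model. We show that even this assumption does not allow a constant speedup factor.

**Theorem 6.** There are closed resource models on $m$ processors, and constrained deadline sporadic task sets feasible on them, for which every online scheduler needs speed $\Omega(\sqrt{\log m/\log\log m})$.

*Proof.* Let $z$ be a positive integer, $G=6z^2$ and $q=10^5z$. We defeat every online scheduler of speed $z$ when $m\ge q^{G-1}$, which gives the stated order.

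Put $t_c=100^{G+2-c}$. Group $c$ has deadline $2.5t_c$ and period $10t_1$. The model consists of all supplies with $\int_I\min\{n_c,p\}\ge1$ for every $c$ and every interval $I$ of length $t_c$. This model is closed.

*Feasibility.* First suppose that the tasks of each group are always released together. Regard each such release as one *batch* of unit work, which can run at any rate up to $n_c$.

For a finite set $J$ of batches, let $\phi(J)=\int\min\{p,N_J\}$, where $N_J(u)$ is the sum of $n_c$ over the batches of $J$ whose windows contain $u$. By the max-flow min-cut theorem, applied as in Horn [1974], it suffices to show that $\phi(J)\ge|J|$ for all $J$.

Call $J$ *connected* if the union of its windows is an interval. The deadlines of all groups sum to less than one period, so a connected set has at most one batch from each group. Since $\phi$ is additive over connected components, it suffices to prove $\phi(J)\ge|J|+1$ for nonempty connected $J$.

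We use induction, removing the batch with the longest window, say of group $c$.

- If nothing remains, then $\phi(J)\ge2$, because the window has length $2.5t_c$.
- If at least two components remain, they alone contribute at least $(|J|-1)+2$.
- If one component remains, it contributes at least $|J|$ and has length less than $t_c/2$. The removed window then contains an interval of length $t_c$ disjoint from it, which contributes one more unit.

For a general release pattern, number the jobs of each group $c$ in release order. Jobs whose numbers agree modulo $n_c$ are at least a period apart, because any $n_c+1$ jobs include two of the same task.

For each $i\in\{1,\dots,n_G\}$, replace the jobs of group $c$ numbered $i$ modulo $n_c$ by whole batches, drop the other jobs, and schedule the result. Give each job the average over $i$ of the rate of its batch, counting zero when it is dropped. The job then has rate at most 1 and receives $1/n_c$ units, and the total rate is at most $p$.

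*The adversary.* Divide the groups, in order, into $3z$ *stages* of $2z$ groups. We define times $x_1=t_1<x_2<\dots<x_{3z+1}$, and one *victim* group $v_j$ in each stage $j$.

Each group $c$ of stage $j$ is released once, at $x_j-0.9t_c$. A *meeting burst* starts at $x_j$, and its level is the smallest index in the stage. At most $z$ units are executed while this is the only burst present. So some group of the stage receives at most $1/2$ of a unit during that time. Let $v_j$ be such a group, and set $x_{j+1}=x_j+0.8t_{v_j}$. A *final burst* of level 1 starts at $x_{3z+1}$.

In addition, for each $c$ in stage $j$, a burst of level $c$ starts at every multiple of $t_c/50$ outside the two zones
$$[x_j-0.91t_c,\ x_j+0.9t_c]\qquad\text{and}\qquad[x_{j+1}-0.1t_c,\ x_{j+1}+0.1t_c].$$
For $c=v_j$ the first zone extends to $x_j+1.6t_c$. The supply is the pointwise maximum of all bursts.

For $c\le v_j$ the second zone lies inside the first. For $c>v_j$ it starts after $x_j+79t_c$. The zones and releases of later stages start after $x_j+1$. Thus nothing up to time $x_j+1$ depends on $v_j$ or on later victims, and the construction is well defined.

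Note that $0.8t_{v_j}\le x_{3z+1}-x_j\le0.81t_{v_j}$. It follows that consecutive bursts of level at most $c$ start at most $0.93t_c$ apart. Every interval of length $t_c$ contains a whole such burst, so the supply belongs to the model.

*The deadline miss.* Consider the window of a victim $v=v_j$. It lies inside a zone of every level $c\le v$, more than one time unit after the start of that zone. For $c$ in stage $j$ this is the first zone, and for $c$ in an earlier stage it is the second. Earlier meeting bursts end before the window opens, and later ones have levels above $v$.

So the only bursts of level at most $v$ that meet the window are its own meeting burst and the final burst. At most $126\cdot100^i$ bursts of level $v+i$ meet it. While any of these is present, the victim executes a total of at most
$$z\sum_{i\ge1}126\cdot100^iq^{-i}<1/6$$
units.

Each of the $3z$ victims therefore needs more than $1/3$ of a unit while only the final burst is present. At most $z$ units can be executed during that time, so some deadline is missed. ∎

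## 7 Conclusions

In this paper we have measured how much of the uniprocessor theory of hierarchical scheduling survives on multiprocessors, for constrained deadline sporadic tasks. In the worst case, an unpredictable supply costs a speed factor of $(1+o(1))\ln m/\ln\ln m$, and so does replacing the supply by its parallel supply function. The two costs do not multiply, since VC-W and its test pay this factor only once. With a fixed number $r$ of supply curves the cost is $\Theta(m^{1/(2r)})$, and $r$ virtual clusters running gEDF attain it.

These results are asymptotic. The constants in Theorem 1 are large, and we have not bounded the number of preemptions in a practically useful way. For resource models defined by a parallel supply function, the optimal online speedup lies between $\Omega(\sqrt{\log m/\log\log m})$ and $(1+o(1))\ln m/\ln\ln m$. Its exact order remains open.
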